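# Minimax optimal change-point test for variances in panel data with unknown cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a common change-point in the variances of $N$ time series of length $T$, with Gaussian errors that are $\alpha$-mixing in time and correlated across series. The correlation matrix is unknown. It is restricted only by the requirement that no series is almost a linear combination of the others, so any number of factors of any strength may be present. Let $\theta$ be the vector of changes in the log standard deviations. For errors with a fixed range of serial dependence and $\log(eN)\le cT$, we prove that the minimax detection boundary is
$$T\|\theta\|^2\asymp \sqrt N+N/T .$$
Thus unknown cross-sectional dependence leaves the rate of independent panels unchanged if and only if $N=O(T^2)$. For a change in mean, by contrast, one known factor already raises the boundary to order $N$. When $N=O(T^2)$, a single test attains the optimal rate at every sparsity level and for changes of arbitrary signs. Under geometric mixing it does so for $N\le T^2/\log^6T$. The test decorrelates the panels through a convex program and does not estimate the precision matrix.

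## 1 Introduction

A panel can reveal a structural break that is too small to be seen in any one of its series. The gain comes from pooling, and it is usually quantified for independent panels. Changes in variance, however, are of most interest for data such as stock returns, whose panels are strongly correlated through market, sector and other unobserved factors.

Li et al. (2015) adapted the panel CUSUM method of Horváth and Hušková (2012) to variances. Yang, Xu, Shi and Li (2026) modified its normalization to gain power against sparse changes and changes of both signs, and applied the resulting test to the components of the CSI 300 index. Their theorems assume independent panels and $N/T\to0$, and they leave $N>T$ for future work. This raises the question we answer here: how small a variance change can be detected when the panels are correlated in an unknown way and outnumber the observations?

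We show that the smallest detectable root mean square change in the log standard deviations is of order
$$T^{-1/2}N^{-1/4}+T^{-1}.$$
The first term is the rate for independent panels. It remains attainable until $N$ is of order $T^2$, far beyond the point at which the sample covariance matrix becomes singular. We need no sparsity, ordering or factor structure of the correlation matrix, and no upper bound on its eigenvalues.

The closest minimax results are the following. Liu, Gao and Samworth (2021) found the rates for sparse mean changes, building on Collier, Comminges and Tsybakov (2017). For dense mean changes with a known correlation matrix $R$, their rate is the Frobenius norm of $R$, up to iterated logarithms. Moen (2024) treated univariate variance changes, and covariance changes measured in operator norm. Maximum-type tests, such as that of Liu and Liu (2026), cover variances of correlated series but target sparse changes. Barigozzi, Cho and Fryzlewicz (2018) detect second-order changes within an approximate factor model. The step-down regressions of Roy (1958) remove Gaussian dependence exactly, but need fewer variables than observations. To our knowledge, the boundary for variance changes under unstructured dependence with $N>T$ was not known.

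Section 2 describes the model and constructs the test. Section 3 states the assumptions and the upper and lower bounds. Section 4 discusses what remains open. All proofs are in Appendix A.

## 2 Panel Variance Change-Point Model and Test Construction

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. A prime denotes transposition, $\circ$ the Hadamard product, and $\preceq$ the positive semidefinite order.

### 2.1 The pooled CUSUM test of Yang et al. (2026)

The model of Yang et al. (2026) is
$$X_{i,t}=\mu_i+(\sigma_i+\delta_i\mathbf 1\{t>t^*\})e_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T. \tag{2.1}$$
All parameters are unknown, $\sigma_i>0$ and $\sigma_i+\delta_i>0$. Their statistic $T_U$ is the normalized CUSUM of $\sum_i(X_{i,t}-\overline X_i)^2$. Its leading drift is proportional to $\sum_i\{(\sigma_i+\delta_i)^2-\sigma_i^2\}$, so increases and decreases can cancel. Its normalization adds the individual long-run variances, which relies on independence across panels.

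### 2.2 Motivation for a decorrelated test

#### 2.2.1 Modeling framework

We keep (2.1), but let $e_t=(e_{1,t},\dots,e_{N,t})'$ be a strictly stationary vector sequence with dependent coordinates. Its mixing coefficient is
$$\alpha(q)=\sup\big\{|P(F\cap G)-P(F)P(G)|:\ F\in\sigma(e_t,t\le0),\ G\in\sigma(e_t,t\ge q)\big\}.$$
Put $\theta_i=\log(1+\delta_i/\sigma_i)$, and let $\|\theta\|_0$ be the number of nonzero $\theta_i$. We test
$$H_0:\ \theta=0\qquad\text{against}\qquad H_1(s,\rho):\ \|\theta\|_0\le s,\quad T\|\theta\|^2\ge\rho .$$
Taking $s=N$ imposes no sparsity.

#### 2.2.2 Comparison with changes in mean

Cancellation can be avoided by squaring the panel-wise variance contrasts before adding them. For serially independent $N(0,R)$ errors, the null fluctuation of this sum is of order $\|R\circ R\|/T$. With one pervasive factor this is $N/T$, and the benefit of pooling is lost.

The information is nevertheless present in the data. The Fisher information for the means is $R^{-1}$, which can have an eigenvalue of order $1/N$. For the log standard deviations it is $I_N+R\circ R^{-1}$, which is at least $2I_N$ by an inequality of Fiedler (1961). The corresponding score is $e_{i,t}(R^{-1}e_t)_i-1$, and the difficulty is that $R^{-1}$ cannot be estimated when $N\gg T$. We replace $R^{-1}e_t$ by the solution of a convex program that stays close to the data while making the panels nearly orthogonal.

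#### 2.2.3 Test construction

The inputs are a level $\varepsilon\in(0,1)$, a trimming fraction $\eta\in(0,1/3]$ and an integer lag $q\ge1$ such that $L=\lfloor\eta T/(8q)\rfloor\ge1$.

**Step 1 (patches).** Cut the first $8qL$ time points, and likewise the last $8qL$, into $4L$ stretches of length $2q$. From each stretch keep the $N\times q$ data matrix of its first $q$ times. Subtract these matrices in disjoint consecutive pairs and divide by $\sqrt2$. This removes the means and gives $2L$ early and $2L$ late *patches*.

**Step 2 (screening).** Set aside $L$ early and $L$ late patches as a pilot sample. Let $\hat\sigma_{i,-}^2$ and $\hat\sigma_{i,+}^2$ be the early and late pilot mean squares of panel $i$. If any of them is zero, accept $H_0$. Otherwise define
$$\hat\theta_i=\log(\hat\sigma_{i,+}/\hat\sigma_{i,-}),\qquad A_k=\{i:T\hat\theta_i^2\ge2^k-1\},\quad k\ge0,$$
and let $\hat\imath$ maximize $|\hat\theta_i|$. Divide row $i$ of every remaining patch by $\hat\sigma_{i,-}$.

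**Step 3 (blocks).** For $j\ge1$ put $B=2^j$ and $n=\lfloor L/(2B+2)\rfloor$. Only those $j$ with $n\ge1$ are used. From the remaining patches form disjoint blocks $0,1,\dots,B$. Each block has an early half and a late half, of $2n$ patches each. Within a half, the data of one panel form a $q\times2n$ matrix.

**Step 4 (regression on random panels).** For $0\le k\le j$, let $A=A_k$ and $p=|A|$, and suppose $p\ge1$. Put $d_0=\lceil\min(\sqrt p,n/q)\rceil$. Draw $d$ uniformly from $\{0,\dots,d_0-1\}$. Then draw $d$ independent uniform indices from $A$, and call their set $\mathcal I$.

In each half of each block, choose a $2n\times n$ matrix $H$ with orthonormal columns that annihilates the matrices of the panels in $\mathcal I$. This is possible because $dq<n$. The choice is made by one fixed measurable rule that uses only those matrices. Multiply the matrix of each panel $i\in A\setminus\mathcal I$ on the right by $H$. For each block this gives an early and a late $q\times n$ matrix, $y_i^-$ and $y_i^+$. Set
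$$y_i=(2nq)^{-1/2}(y_i^-,y_i^+),\qquad Y=(y_i)_{i\in A\setminus\mathcal I}.$$

**Step 5 (decorrelated scores).** In block 0, let $\hat\Sigma_{il}$ be $1/n$ times the inner product of the first rows of $y_i^-$ and $y_l^-$. Put $W=\hat\Sigma\circ\hat\Sigma$ and $\tau=(1+p/n^2)^{-1}$. For $V=(v_i)$ of the same shape as $Y$, define
$$\Pi(V)=\tau\sum_{i,l}\Big\{W_{il}\langle v_i,v_l\rangle^2+\|v_iv_l'\|^4\Big\},\qquad V(Y)=\arg\min_V\Big\{\tfrac12\|Y-V\|^2+\Pi(V)\Big\}. \tag{2.2}$$
This is a smooth, strongly convex program (Lemma A.1). With $J=\operatorname{diag}(-I_n,I_n)$, the score vector $S(Y)$ has coordinates
$$S_i(Y)=\langle y_iJ,v_i(Y)\rangle .$$

**Step 6 (decision).** Let $S^{(1)},\dots,S^{(B)}$ be the scores of blocks $1,\dots,B$, and put
$$Q_{j,k}=\frac{\sum_{a<b}\langle S^{(a)},S^{(b)}\rangle}{\big(\sum_{a<b}\langle S^{(a)},S^{(b)}\rangle^2\big)^{1/2}}. \tag{2.3}$$
Set $Q_{j,k}=0$ if $A_k$ is empty or the denominator vanishes. Define $Q_{j,*}$ by the same formula with scalar scores, namely the sign of the late minus the early sum of squares of panel $\hat\imath$ in each block of Step 3. The test rejects, written $\phi=1$, if
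$$Q_{j,k}>2\sqrt{2^j/\varepsilon}\quad\text{for some $j$ and some }k\in\{*,0,\dots,j\}.$$

Several ingredients have precedents. Step 4 is a Gaussian form of random pinning, or correlation rounding (Montanari, 2008; Barak, Raghavendra and Steurer, 2011). The last term of $\Pi$ is a frame potential of the kind studied by Welch (1974). Convex programs have been used for decorrelation by Javanmard and Montanari (2014) and for frame design by Rusu and González-Prelcic (2015). Screening on a separate sample appears in Li, Chen, Wang and Yu (2023). Formula (2.3) combines cross products, as in Chen and Qin (2010), with self-normalization under sign symmetry (Efron, 1969). The new part is the score built from (2.2), and the proof that it keeps the signal while reducing the noise to the optimal order.

## 3 Model Assumptions and Theoretical Results

Fix $\kappa\in(0,1)$ and $\lambda\ge1$. We use the following conditions.

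- **(A1)** $\{e_t\}$ is a centered stationary Gaussian sequence, and $R=\operatorname{Cov}(e_t)$ is a nonsingular correlation matrix with $\max_i(R^{-1})_{ii}\le1/\kappa$.
- **(A2)** For every finite sequence of vectors $a_t\in\mathbb R^N$,
$$\lambda^{-1}\sum_ta_t'Ra_t\le\operatorname{Var}\Big(\sum_ta_t'e_t\Big)\le\lambda\sum_ta_t'Ra_t .$$
- **(A3)** $\eta T\le t^*\le(1-\eta)T$.

**Remark 3.1.** Condition (A1) says that regressing one panel on all the others leaves at least a fraction $\kappa$ of its variance unexplained. It holds in every factor model whose idiosyncratic covariance is at least $\kappa I_N$, whatever the number and strength of the factors.

Condition (A2) allows heterogeneous serial dependence. For example, let $e_t=\Lambda f_t$, where $\Lambda$ is any matrix with $\Lambda\Lambda'=R$. Suppose that the coordinates of $f_t$ are independent stationary Gaussian sequences with unit variance, spectral densities in $[1/(2\pi\lambda),\lambda/(2\pi)]$, and mixing coefficients at most $\alpha_0(q)$. Then (A2) holds. Moreover $\alpha(q)\le2\pi\alpha_0(q)$ in every dimension. Indeed, for Gaussian sequences the largest linear correlation between past and future lies between $\alpha$ and $2\pi\alpha$ (Kolmogorov and Rozanov, 1960), and for independent coordinates it is the maximum of the coordinatewise values.

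We begin with the null hypothesis. Let $\Delta_q$ be the total variation distance between the joint law of the $8L$ error matrices kept in Step 1 and the product of their marginal laws. It is zero for serially independent or $q$-dependent errors.

**Theorem 3.1.** Let $\{e_t\}$ be any strictly stationary sequence, with no assumption on its distribution, moments or cross-sectional dependence. Under $H_0$,
$$P(\phi=1)\le\varepsilon+\Delta_q .$$

**Lemma 3.1.** Under (A1) and (A2), $\Delta_q\le2\pi\sqrt{NT}\,\alpha(q)$.

The main result describes the power.

**Theorem 3.2.** There are constants $c_*,C_*>0$, depending only on $(\kappa,\lambda,\eta,\varepsilon)$, with the following property. Assume (A1)–(A3) and $q^3\log(eN)\le c_*T$, and put
$$\Gamma=\sqrt N+q^3N/T .$$
If, for some $s\in\{1,\dots,N\}$,
$$\|\theta\|_0\le s\qquad\text{and}\qquad T\|\theta\|^2\ge C_*\,s\log(1+\Gamma/s), \tag{3.1}$$
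then $P(\phi=1)\ge1-\varepsilon-\Delta_q$. In particular, $T\|\theta\|^2\ge C_*\Gamma$ suffices for every $\theta$.

The test does not use $s$, $R$, $\kappa$ or $\lambda$. The next theorem applies to all tests, including randomized ones.

**Theorem 3.3.** There is $c>0$, depending only on $\kappa$, with the following property. Let $T\ge2$, $\log(eN)\le T$, $1\le s\le N$ and $t^*=\lfloor T/2\rfloor$, and put
$$\rho=c\big\{s\log(1+\sqrt N/s)+s/T\big\}.$$
Over serially independent errors satisfying (A1), the maximal type I and type II errors of any test of $H_0$ against $H_1(s,\rho)$ sum to at least $1/2$. With the term $s/T$ omitted, this holds even if $R=I_N$ is known.

For a class of error laws, let $\rho^*(s)$ be the infimum of those $\rho$ for which some test makes this sum smaller than $1/2$ under (A3).

**Corollary 3.1.** Consider all errors satisfying (A1), (A2) and the mixing condition stated below. Let $T$ be large, and let constants depend only on the fixed parameters of the class.

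(i) Suppose $\alpha(q_0)=0$ for a fixed $q_0$, and $\log(eN)\le cT$ for a small enough $c$. Then
$$\rho^*(N)\asymp\sqrt N+N/T. \tag{3.2}$$
Moreover, whenever $\min(s,\sqrt N)=O(T)$,
$$\rho^*(s)\asymp s\log(1+\sqrt N/s). \tag{3.3}$$
In the subclass of independent panels, (3.3) holds for all $s$ and all such $N$. Hence the two classes have the same rates at every sparsity level if and only if $N=O(T^2)$.

(ii) If $\alpha(q)\le Ce^{-cq}$, then (3.3) holds for all $s$ when $N\le T^2/\log^6T$.

(iii) If $\alpha(q)\le Cq^{-\beta}$ with $\beta>3/2$, then (3.3) holds for all $s$ when $N\le T^{(2\beta-3)/(\beta+3)}$.

**Remark 3.2.** The equicorrelation matrix with correlation $1/2$ satisfies (A1) with $\kappa=1/2$. For this matrix, even when it is known, a common mean change must have size of order $T^{-1/2}$ to be detected, just as for one series. By (3.2), a variance change of root mean square size of order $T^{-1/2}N^{-1/4}+T^{-1}$ is detected uniformly over the whole class.

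**Remark 3.3.** Gaussianity in Theorem 3.2 cannot be replaced by marginal moment conditions alone. Let $e_t=\exp(g_t)z_t$, where all $g_t\sim N(-1,1)$ and $z_t\sim N(0,I_N)$ are independent. Then $R=I_N$ and all moments are finite. A common change $\theta_i=\vartheta$ amounts to a mean shift in the single series $g_t$, so $T\|\theta\|^2\gtrsim N$ is necessary. Some nondegeneracy of $R$ is also needed, since the same bound holds when all panels are copies of one Gaussian series.

## 4 Conclusion and Discussion

For variance changes in Gaussian panels, the full benefit of pooling survives unknown and unstructured correlation up to $N\asymp T^2$, and no further. Within that range one test is rate optimal against sparse and dense changes of arbitrary signs.

Our results concern rates. The critical values come from Chebyshev's inequality, the constants are not optimized, and we make no claim about performance in small samples.

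Three questions remain open. First, when $N\gg T^2$, our bounds match for $s\asymp N$, for $s=O(T)$, and for $s\le N^a$ with fixed $a<1/2$, but not at all intermediate sparsities. Second, we do not know whether the ranges of $N$ in parts (ii) and (iii) of Corollary 3.1 are sharp. Third, we do not know whether nonsingularity of $R$ alone can replace the bound in (A1).

## Appendix A. Proofs

In the *decoupled model*, the error matrices kept in Step 1 are independent and have their original marginal laws. Passing to this model changes any rejection probability by at most $\Delta_q$. We therefore prove Theorems 3.1 and 3.2 in the decoupled model.

### A.1 Basic lemmas and the null hypothesis

**Lemma A.1.** The function $\Pi$ is convex. For all $Y,\tilde Y$ and every orthogonal $2n\times2n$ matrix $O$,
$$\langle Y-\tilde Y,V(Y)-V(\tilde Y)\rangle\ge\|V(Y)-V(\tilde Y)\|^2,\qquad V(YO)=V(Y)O. \tag{A.1}$$
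In particular, $V(\cdot)$ is 1-Lipschitz. Furthermore, $V=V(Y)$ satisfies
$$h_i(Y):=\langle y_i,v_i\rangle\ge\|v_i\|^2,\qquad\|v_i\|\le\|y_i\|,\qquad\Pi(V)\le\tfrac12\|Y\|^2. \tag{A.2}$$

*Proof.* Stack the $v_i$ vertically, so that $G=VV'$ has blocks $G_{il}=v_iv_l'$. Then $\Pi(V)=\tau\Phi(VV')$, where
$$\Phi(G)=\sum_{i,l}\big\{W_{il}(\operatorname{tr}G_{il})^2+\|G_{il}\|^4\big\}.$$
The function $\Phi$ is convex because $W_{il}\ge0$. Its gradient at $G=VV'$ has blocks
$$2W_{il}\langle v_i,v_l\rangle I_q+4\|G_{il}\|^2G_{il}.$$
The matrices $W$, $(\langle v_i,v_l\rangle)$ and $(\|G_{il}\|^2)=(\langle v_i'v_i,v_l'v_l\rangle)$ are positive semidefinite. The Schur product theorem therefore gives $\nabla\Phi(G)\succeq0$. For every $U$,
$$\Phi((V+U)(V+U)')\ge\Phi(G)+\langle\nabla\Phi(G),VU'+UV'+UU'\rangle\ge\Phi(G)+\langle\nabla\Phi(G),VU'+UV'\rangle .$$
Thus $\Pi$ has a supporting affine function at every point, and is convex.

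The minimizer in (2.2) satisfies $Y=V+\nabla\Pi(V)$. Monotonicity of $\nabla\Pi$ gives the first part of (A.1). The second follows from uniqueness and $\Pi(VO)=\Pi(V)$. Taking the inner product of the $i$th equation with $v_i$ gives
$$\langle y_i,v_i\rangle=\|v_i\|^2+\tau\sum_l\big\{4W_{il}\langle v_i,v_l\rangle^2+8\|v_iv_l'\|^4\big\}.$$
This proves the first two parts of (A.2). Comparison with $V=0$ in (2.2) proves the third. ∎

**Lemma A.2.** Let $S^{(1)},\dots,S^{(B)}$ be independent copies of a vector $S$ with $m=ES\ne0$ and $\|ESS'\|\le K\|m\|^2$. Let $Q$ be the ratio in (2.3), and let $\varepsilon_0\in(0,1)$. There is $B_0=B_0(K,\varepsilon,\varepsilon_0)$ such that $P(Q>2\sqrt{B/\varepsilon})\ge1-2\varepsilon_0$ for all $B\ge B_0$.

*Proof.* We have $E\langle S^{(1)},S^{(2)}\rangle^2=\|ESS'\|^2\le K^2\|m\|^4$. The numerator of $Q$ divided by $\binom B2$ is a U-statistic of order two. It has mean $\|m\|^2$ and variance at most $2K^2\|m\|^4/B$. Hence it is at least $\|m\|^2/2$, except with probability $8K^2/B$.

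The squared denominator is at most $\binom B2K^2\|m\|^4/\varepsilon_0$, except with probability $\varepsilon_0$. When both bounds hold, $Q\ge B\sqrt{\varepsilon_0}/(4K)$. The claim follows for large $B$. ∎

**Proof of Theorem 3.1.** Fix $(j,k)$, and condition on the pilot sample, $\mathcal I$ and block 0. The other blocks are independent. Under $H_0$, exchanging the two halves of a block preserves its law. The exchange replaces $Y$ by $YO$, where $O$ is a permutation matrix with $OJO'=-J$. By (A.1), it changes the sign of the score. The same is true of the scalar scores used for $k=*$.

We may therefore multiply the scores by independent random signs without changing their joint law. Averaging over these signs gives $EQ_{j,k}^2\le1$. Chebyshev's inequality now yields
$$P(\phi=1)\le\frac\varepsilon4\sum_{j\ge1}(j+2)2^{-j}=\varepsilon.\qquad∎$$

**Proof of Lemma 3.1.** Two standard jointly normal variables with correlation $r$ are both positive with probability $1/4+\arcsin(r)/(2\pi)$. Hence every canonical correlation between one kept matrix and all earlier ones is at most $\bar r=2\pi\alpha(q)$. We may assume $\bar r^2\le1/2$, since otherwise the claimed bound exceeds one.

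There are at most $Nq$ such canonical correlations $r_a$. The corresponding mutual information is $-\frac12\sum_a\log(1-r_a^2)\le Nq\bar r^2$. By the chain rule, the Kullback–Leibler divergence of the joint law from the product law is at most $8LNq\bar r^2\le NT\bar r^2$. Pinsker's inequality completes the proof. ∎

### A.2 Mean and second moment of the score

Put $\varepsilon_0=\varepsilon/8$. In this subsection and the next, $c$ and $C$ denote positive constants depending only on $(\kappa,\lambda,\eta,\varepsilon)$.

Assume (A1)–(A3), condition on the pilot sample, and fix $A$ and $n\ge1$. Write $\theta_A$ for the restriction of $\theta$ to $A$. Throughout this subsection, suppose that
$$\tfrac12\le\hat\sigma_{i,-}^2/\sigma_i^2\le2\ \text{ for all }i,\qquad\|\theta\|_\infty\le1,\qquad\theta_A\ne0,\qquad p\ge4/\varepsilon_0^2. \tag{A.3}$$

Let $\zeta=(\zeta_i)$, with $\zeta_i\in\mathbb R^q$, be a normalized early patch. Its law is that of $(e_1,\dots,e_q)$ with row $i$ multiplied by $\sigma_i/\hat\sigma_{i,-}$. Given $\mathcal I$, define the residual patch $\zeta^{\mathcal I}$ by
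$$\zeta_i^{\mathcal I}=\zeta_i-E(\zeta_i\mid\zeta_l,\ l\in\mathcal I),\qquad i\in A\setminus\mathcal I .$$
Let $\boldsymbol\Sigma$ be its covariance matrix, with $q\times q$ blocks $\boldsymbol\Sigma_{il}$. Let $\Sigma_{il}$ be the $(1,1)$ entry of $\boldsymbol\Sigma_{il}$. Let $\Omega_i$ be the conditional covariance of $\zeta_i^{\mathcal I}$ given the other residual rows. Finally, put
$$b_i=1+W_{ii}+\frac{\tau}{nq}\sum_lW_{il}.$$
Unless otherwise stated, sums over panels run over $A\setminus\mathcal I$.

**Lemma A.3.** Given $\mathcal I$, the columns of $(y_i^-)_i$ are independent copies of $\zeta^{\mathcal I}$, and those of $(y_i^+)_i$ are independent copies of $(e^{\theta_i}\zeta_i^{\mathcal I})_i$. Different halves are independent. The diagonal entries of $\boldsymbol\Sigma$ are at most 2, and
$$\boldsymbol\Sigma\preceq\lambda^2\,\Sigma\otimes I_q,\qquad\Omega_i\succeq\frac{\kappa}{2\lambda}I_q. \tag{A.4}$$
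With probability at least $1-3\varepsilon_0$ over $\mathcal I$ and block 0,
$$\sum_i\theta_i^2\ge\tfrac12\|\theta_A\|^2,\qquad\sum_ib_i\theta_i^2\le C\|\theta_A\|^2,\qquad\sum_{i,l}(\hat\Sigma_{il}-\Sigma_{il})^4\le C\frac{p^2}{n^2}. \tag{A.5}$$

*Proof.* Decompose each panel into its population regression on the panels in $\mathcal I$ and a residual. Multiplication by $H$ annihilates the regression. The residual columns are independent, identically distributed centered Gaussian vectors, and are independent of $H$. Since $H$ has orthonormal columns, the product consists of $n$ independent columns with the same law. Rescaling the regressors does not change a regression residual, so the late residuals are simply multiplied by $e^{\theta_i}$. The bound on the diagonal follows from (A.3).

Let $\tilde R$ be the covariance of one column of $\zeta$. By (A2),
$$\lambda^{-1}\tilde R\otimes I_q\preceq\operatorname{Cov}(\zeta)\preceq\lambda\tilde R\otimes I_q .$$
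Principal submatrices and Schur complements preserve this order. Writing $\tilde R^{\mathcal I}$ for the residual covariance computed from $\tilde R$, we get
$$\lambda^{-1}\tilde R^{\mathcal I}\otimes I_q\preceq\boldsymbol\Sigma\preceq\lambda\tilde R^{\mathcal I}\otimes I_q .$$
In particular $\tilde R^{\mathcal I}\preceq\lambda\Sigma$, which gives the first part of (A.4). The matrix $\Omega_i$ dominates the conditional covariance of $\zeta_i$ given all the other $N-1$ rows. That covariance dominates $I_q/\{\lambda(\tilde R^{-1})_{ii}\}$, and $(\tilde R^{-1})_{ii}\le2/\kappa$. This gives the second part.

Next, $P(i\in\mathcal I)\le p^{-1/2}$. Markov's inequality and (A.3) give the first bound in (A.5), except with probability $\varepsilon_0$.

Let $\Sigma^{(d)}$ be the matrix $\Sigma$ after $d$ draws, extended by zero to the drawn indices. Conditioning on a further row $l$ reveals its first entry, whose variance is at most 2. It therefore decreases $\Sigma_{ii}^{(d)}$ by at least $(\Sigma_{il}^{(d)})^2/2$. Averaging over $l$ and telescoping over $d$, we obtain for every $i\in A$
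$$E\sum_l\Sigma_{il}^2\le\frac{2p}{d_0}\sum_{d<d_0}E\big(\Sigma_{ii}^{(d)}-\Sigma_{ii}^{(d+1)}\big)\le\frac{4p}{d_0}\le4\Big(\sqrt p+\frac{pq}n\Big).$$
Given $\mathcal I$, the variable $\hat\Sigma_{il}$ is an average of $n$ independent products of Gaussian variables. Thus
$$E(W_{il}\mid\mathcal I)\le\Sigma_{il}^2+8/n,\qquad E\{(\hat\Sigma_{il}-\Sigma_{il})^4\mid\mathcal I\}\le C/n^2 .$$
It follows that $E[b_i\mathbf 1\{i\notin\mathcal I\}]\le C+C\tau(\sqrt p/n+p/n^2)\le C$. Two more applications of Markov's inequality prove (A.5). ∎

Now condition also on $\mathcal I$ and block 0, and assume (A.5). Let $Z=(z_i)$ have $2n$ independent columns distributed as $(2nq)^{-1/2}\zeta^{\mathcal I}$. Define the path $Y(u)$ by
$$y_i(u)=e^{\theta_i/2}z_i\exp(u\theta_iJ/2),\qquad0\le u\le1 .$$
Then $Y(1)$ has the law of an observed block. The law of $Y(0)$ is invariant under right multiplication by orthogonal matrices. Every fixed moment of $\|z_i\|$ and $\|y_i(u)\|$ is bounded by a constant, because these arrays are Gaussian and $E\|z_i\|^2\le2$. Write $S^u=S(Y(u))$. By (A.2), $|S_i^u|\le\|y_i(u)\|^2$.

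The next lemma shows that decorrelation keeps the signal. Its proof uses a leave-one-out comparison, a device familiar from high-dimensional M-estimation (El Karoui et al., 2013).

**Lemma A.4.** $\|ES^1\|\ge c\|\theta_A\|$.

*Proof.* We first show that
$$Eh_i(Y(u))\ge c/b_i,\qquad0\le u\le1. \tag{A.6}$$
Fix $i$ and $u$, and write $Y=Y(u)$. Define
$$\Psi(Y)=\max_V\big\{\langle Y,V\rangle-\tfrac12\|V\|^2-\Pi(V)\big\}.$$
The maximum is attained at $V(Y)$. Let $\tilde Y$ be $Y$ with $y_i$ replaced by zero, and let $\tilde V=V(\tilde Y)$. By (A.2), $\tilde v_i=0$ and $\|\tilde v_l\|\le\|y_l\|$. Using $V(Y)$ as a candidate in $\Psi(\tilde Y)$ gives
$$h_i(Y)\ge\Psi(Y)-\Psi(\tilde Y).$$

Write $z_i$ as a linear function of the other $z_l$ plus $\Omega_i^{1/2}\xi$. The matrix $\xi$ has independent $N(0,1/(2nq))$ entries. It is independent of the other panels, and hence of $\tilde V$. For $0\le a\le1$, use as a candidate in $\Psi(Y)$ the array $\tilde V$ with its $i$th component replaced by $a\xi$. This gives
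$$h_i(Y)\ge a\langle y_i,\xi\rangle-a^2\Big[\tfrac12\|\xi\|^2+W_{ii}\|\xi\|^4+\|\xi\|^8+2\tau\sum_{l\ne i}\big\{W_{il}\langle\tilde v_l,\xi\rangle^2+\|\tilde v_l\xi'\|^4\big\}\Big].$$
By (A.4),
$$E\langle y_i,\xi\rangle=e^{\theta_i/2}\cosh(u\theta_i/2)\,\frac{\operatorname{tr}\Omega_i^{1/2}}q\ge c .$$
By independence,
$$E\langle\tilde v_l,\xi\rangle^2=\frac{E\|\tilde v_l\|^2}{2nq}\le\frac C{nq},\qquad E\|\tilde v_l\xi'\|^4\le\frac{3E\|\tilde v_l\|^4}{4n^2}\le\frac C{n^2}.$$
Since $\tau p/n^2\le1$, we obtain $Eh_i(Y)\ge ca-Ca^2b_i$. Taking $a$ to be a small constant divided by $b_i$ proves (A.6).

Dots now denote derivatives in $u$. We have $\dot y_i=\theta_iy_iJ/2$ and $\ddot y_i=\theta_i^2y_i/4$. By (A.1), the path $V=V(Y(u))$ is Lipschitz, and $\langle\dot Y,\dot V\rangle\ge0$ for almost every $u$. Therefore
$$\frac d{du}\sum_i\theta_iS_i^u=2\frac d{du}\langle\dot Y,V\rangle\ge2\langle\ddot Y,V\rangle=\frac12\sum_i\theta_i^2h_i(Y(u)).$$
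Exchanging the halves shows that $ES^0=0$. Integrate over $u$, take expectations, and apply (A.6), the Cauchy–Schwarz inequality and (A.5):
$$\|\theta_A\|\,\|ES^1\|\ge c\sum_i\frac{\theta_i^2}{b_i}\ge c\,\frac{(\sum_i\theta_i^2)^2}{\sum_ib_i\theta_i^2}\ge c\|\theta_A\|^2.\qquad∎$$

**Lemma A.5.** Put $\gamma=\sqrt p/(nq)+qp/n^2$. Then $\|ES^1(S^1)'\|\le C(\gamma+\|\theta_A\|^2)$.

*Proof.* We repeatedly use the fact that $0\preceq M_1\preceq M_2$ implies $\|M_1\|\le\|M_2\|$.

*Averaging over rotations.* Let $Y=Y(0)$ and $V=V(Y)$, and let $O$ be an independent Haar orthogonal matrix. For a fixed vector $w$, (A.1) gives
$$w'S(YO)=\langle OJO',M\rangle,\qquad M=\sum_iw_iy_i'v_i .$$
The traceless symmetric $2n\times2n$ matrices form an irreducible representation of the orthogonal group, of dimension $2n^2+n-1$. The second-moment operator of $OJO'$ is therefore a multiple of the identity on this space. Its trace is $\|J\|^2=2n$. Hence
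$$E_O\langle OJO',M\rangle^2\le\frac{\|M\|^2}n=\frac{w'\mathcal Kw}n,\qquad\mathcal K_{il}=\langle y_iy_l',v_iv_l'\rangle .$$
Since $YO$ and $Y$ have the same law,
$$ES^0(S^0)'\preceq n^{-1}E\mathcal K. \tag{A.7}$$

*Bounding $\mathcal K$ by the penalty.* Write
$$y_iy_l'=e^{(\theta_i+\theta_l)/2}\big(q^{-1}\boldsymbol\Sigma_{il}+F_{il}\big).$$
Each of the $q^2$ entries of $F_{il}$ is $q^{-1}$ times an average of $2n$ independent centered variables with bounded fourth moments. Minkowski's inequality gives $E\|F_{il}\|^4\le C/n^2$.

Consider the matrix with entries $\langle\boldsymbol\Sigma_{il},v_iv_l'\rangle$. Its quadratic form at $w$ is $\operatorname{tr}(V_w'\boldsymbol\Sigma V_w)$, where $V_w$ stacks the matrices $w_iv_i$. By (A.4), this matrix lies between $0$ and $\lambda^2(\Sigma_{il}\langle v_i,v_l\rangle)_{il}$ in the order $\preceq$. Consequently,
$$q^2\|\mathcal K\|^2\le C\sum_{i,l}\Big\{\Sigma_{il}^2\langle v_i,v_l\rangle^2+q^2\|F_{il}\|^2\|v_iv_l'\|^2\Big\}.$$
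Now use $\Sigma_{il}^2\le2W_{il}+2(\hat\Sigma_{il}-\Sigma_{il})^2$, the bound $\langle v_i,v_l\rangle^2\le q\|v_iv_l'\|^2$, and $2xy\le x^2+y^2$. We get
$$q^2\|\mathcal K\|^2\le C\Big\{\frac{\Pi(V)}\tau+q^2\sum_{i,l}(\hat\Sigma_{il}-\Sigma_{il})^4+q^4\sum_{i,l}\|F_{il}\|^4\Big\}.$$
By (A.2), $E\Pi(V)\le Cp$. With (A.5), the expectation of the right side is at most $C(p+q^4p^2/n^2)$. Thus (A.7) yields
$$\|ES^0(S^0)'\|\le C\gamma. \tag{A.8}$$

*Passing to the alternative.* Write $v_i(u)=v_i(Y(u))$. Then
$$S_i^1-S_i^0=\langle(y_i(1)-y_i(0))J,v_i(1)\rangle+\langle y_i(0)J,v_i(1)-v_i(0)\rangle,$$
and $\|y_i(1)-y_i(0)\|\le C|\theta_i|\,\|z_i\|$. Treating the second term separately on $\{\|z_i\|^2\le3\}$ and on its complement, (A.2) gives
$$(S_i^1-S_i^0)^2\le C\Big\{\theta_i^2\|z_i\|^4+\|v_i(1)-v_i(0)\|^2+\|z_i\|^4\mathbf 1\{\|z_i\|^2>3\}\Big\}.$$
By the Lipschitz property, the middle terms sum to at most $\|Y(1)-Y(0)\|^2$, which has expectation at most $C\|\theta_A\|^2$. Since $E\|z_i\|^2\le2$, the last term is at most $9(\|z_i\|^2-E\|z_i\|^2)^4$, which has expectation at most $C/n^2$. Hence
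$$E\|S^1-S^0\|^2\le C(\|\theta_A\|^2+\gamma).$$
Finally, $\|ES^1(S^1)'\|\le2\|ES^0(S^0)'\|+2E\|S^1-S^0\|^2$, and (A.8) completes the proof. ∎

If $\|\theta_A\|^2\ge\gamma$, Lemmas A.4 and A.5 verify the hypothesis of Lemma A.2, with a constant $K$ that does not depend on $p,n,q$ or $B$. Together with Lemma A.3, this gives a constant $j_0$ such that, for $A=A_k$ and $k\le j$,
$$\text{(A.3)},\quad j\ge j_0,\quad\|\theta_A\|^2\ge\gamma\quad\Longrightarrow\quad P\big(Q_{j,k}>2\sqrt{2^j/\varepsilon}\ \big|\ \text{pilot}\big)\ge1-5\varepsilon_0. \tag{A.9}$$

### A.3 Proof of Theorem 3.2

The constants $C_*$ and $c_*$ are chosen last, large and small respectively. We only use values $B\le C\log(eN)$. For these, the condition $q^3\log(eN)\le c_*T$ ensures $n\ge1$ and $n\ge cT/(qB)$.

Take the mean square of one panel over $M$ early patches, or over $M$ late patches, and divide it by its expectation. Call the result $\chi$. By (A2), $\chi$ is a weighted sum of independent $\chi_1^2$ variables, with weights that sum to one and are at most $\lambda/(Mq)$. Bernstein's inequality gives
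$$P(|\log\chi|\ge x)\le2e^{-cMqx^2},\qquad0\le x\le1. \tag{A.10}$$
Since $Lq\ge\eta T/16$, there is a constant $c_1>0$ such that
$$P(|\hat\theta_i-\theta_i|\ge x)\le4e^{-c_1Tx^2},\qquad0\le x\le1. \tag{A.11}$$
In particular, $E\min\{(\hat\theta_i-\theta_i)^2,1\}\le C/T$. Apply a union bound and Markov's inequality. With probability at least $1-2\varepsilon_0$, the first condition in (A.3) holds and
$$T\|\hat\theta-\theta\|_\infty^2\le C_1\log(eN),\qquad T\sum_{i:\theta_i\ne0}(\hat\theta_i-\theta_i)^2\le C_1s. \tag{A.12}$$
We work on this event. Let $C_2\ge16C_1$ be a large constant, and take $c_*\le1/C_2$.

**Case 1: $T\|\theta\|_\infty^2\ge C_2\log(eN)$.** By (A.12), $|\theta_{\hat\imath}|\ge x:=\frac12\sqrt{C_2/T}$, and $x\le1$. Take a fixed $B=2^j\ge B_0(4,\varepsilon,\varepsilon_0)$. Each half of a block then contains at least $cT$ entries of panel $\hat\imath$.

By (A.10), each scalar score equals the sign of $\theta_{\hat\imath}$ with conditional probability at least $1-4e^{-cC_2}$. This is at least $3/4$ for large $C_2$. The score then has absolute mean at least $1/2$, so Lemma A.2 applies with $K=4$. The test rejects with overall probability at least $1-4\varepsilon_0$.

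**Case 2: $T\|\theta\|_\infty^2<C_2\log(eN)$.** Here $\|\theta\|_\infty\le1$. Put $\psi=\log(1+\Gamma/s)$ and $r=s\psi$. The function $s\mapsto s\log(1+\Gamma/s)$ is increasing, and $\sqrt N\le\Gamma\le2N$. Hence
$$r\ge\tfrac14\log(eN),\qquad\psi\le2\log(eN).$$
Also, by the definition of $\gamma$,
$$T\gamma\le C\big(B\sqrt p+B^2q^3p/T\big). \tag{A.13}$$
We will choose $(j,k)$ so that $A=A_k$ satisfies
$$T\|\theta_A\|^2\ge C_*r/2,\qquad T\gamma\le Cr. \tag{A.14}$$

If $s\ge\Gamma$, take $k=0$ and $j=j_0$. Then $A$ contains every panel, and $r\ge\Gamma\log2$. So (A.14) follows from (3.1) and (A.13).

If $s<\Gamma$, then $\psi\ge\log2$. Take the least $k$ with $c_1(2^k-1)\ge2\psi$, and put $j=\max(k,j_0)$. Then $2^k\le B\le C\psi\le T$. By (A.11), each unchanged panel enters $A$ with probability at most $4e^{-2\psi}$. Except with probability $\varepsilon_0$, therefore,
$$p\le s+CNs^2/\Gamma^2 .$$
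By (A.12), the signal lost in screening satisfies
$$T\sum_{i\notin A}\theta_i^2\le2s2^k+2C_1s\le Cr .$$
This gives the first part of (A.14) for large $C_*$. For the second part, $\Gamma\ge\sqrt N$ gives $\sqrt p\le Cs$. Using $q^3N/T\le\Gamma$ in (A.13), we find
$$T\gamma\le C\Big(s\psi+\frac{q^3s\psi^2}T+\frac{s^2\psi^2}\Gamma\Big)\le Cs\psi,$$
because $q^3\psi\le2c_*T$ and $\psi\le\Gamma/s$. This proves (A.14).

In both subcases, $p\ge\|\theta_A\|^2/\|\theta\|_\infty^2\ge C_*/(8C_2)$. For large $C_*$, condition (A.3) therefore holds and $\|\theta_A\|^2\ge\gamma$. By (A.9), the total probability of failure is at most $2\varepsilon_0+\varepsilon_0+5\varepsilon_0=\varepsilon$.

The last assertion of the theorem follows from $N\log(1+\Gamma/N)\le\Gamma$. ∎

### A.4 Proof of Theorem 3.3

It suffices to treat the two terms of $\rho$ separately. In each case we construct null and alternative mixtures that are close in total variation, denoted TV. All means are zero, and $\nu=T-t^*$.

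**The term $s\log(1+\sqrt N/s)$.** We use the standard sparse mixture argument (Baraud, 2002). Take $R=I_N$ and $\sigma_i=1$, and put
$$u=\frac1{4T}\log(1+\sqrt N/s)\le\frac14 .$$
Under the alternative, choose $s$ panels uniformly at random and give them post-change variances $1\pm\sqrt u$, with independent fair signs. Each changed panel has $|\theta_i|\ge\sqrt u/3$. Thus $T\|\theta\|^2\ge s\log(1+\sqrt N/s)/36$.

Under $N(0,1)$, the product of the likelihood ratios of $N(0,1+a)$ and $N(0,1+b)$ has expectation $(1-ab)^{-1/2}$. The mixture likelihood ratio therefore has second moment $E(1+y)^U$. Here $U$ is the overlap of two independent uniform $s$-subsets, and
$$1+y=\tfrac12\big\{(1-u)^{-\nu/2}+(1+u)^{-\nu/2}\big\}.$$
Taylor's theorem gives
$$0\le y\le\tfrac12(Tu)^2e^{Tu}\le\tfrac12(e^{Tu}-1)^2\le\frac N{32s^2}.$$
Since $E\binom Ua\le\binom sa(s/N)^a$ for each integer $a\ge0$, we have $E(1+y)^U\le(1+ys/N)^s\le e^{1/32}$. Hence $\mathrm{TV}\le\frac12(e^{1/32}-1)^{1/2}<1/2$, as required.

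**The term $s/T$.** Put $k=16T$ and $\omega=(\kappa^{-1}-1)/2$. Let $\Lambda$ be an $s\times k$ matrix of independent standard normal variables. Under both hypotheses, give the first $s$ panels the pre-change covariance $I_s+\omega\Lambda\Lambda'/k$. Let the remaining panels be independent standard normal sequences.

This covariance dominates the identity. Its diagonal is at most $1/\kappa$, except with probability
$$sP(\chi_k^2>2k)\le N(2/e)^{8T}\le1/8 .$$
Outside that event, (A1) holds. Under the alternative, let $\theta_i=\vartheta\in(0,1]$ for $i\le s$, and $\theta_i=0$ otherwise.

The null data of the first $s$ panels can be written as $\Xi+\sqrt{\omega/k}\,\Lambda F$, where $\Xi$ and $F$ are independent standard Gaussian matrices of sizes $s\times T$ and $k\times T$. Condition on $F$ and integrate out $\Lambda$. The rows are then independent $N(0,I_T+\omega G/k)$ vectors, where $G=F'F$.

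Let $P_+$ be the projection onto the last $\nu$ coordinates, and put $D=I_T+(e^\vartheta-1)P_+$. The alternative has the same description, with $G$ replaced by
$$DGD+bP_+,\qquad b=k(e^{2\vartheta}-1)/\omega .$$
The distance between the two mixtures is thus at most
$$\mathrm{TV}(F,FD)+\mathrm{TV}(G,G+bP_+).$$
The Kullback–Leibler divergence of $N(0,1)$ from $N(0,e^{2\vartheta})$ is at most $\vartheta^2$. By Pinsker's inequality, the first term is at most $\vartheta\sqrt{kT}$.

For the second term, let $f(G)\propto(\det G)^{(k-T-1)/2}e^{-\operatorname{tr}G/2}$ be the Wishart density, extended by zero outside the positive definite cone. It is twice continuously differentiable, with integrable derivatives. Write $\partial$ for differentiation in the direction $P_+$. Since $\int\partial^2f=0$,
$$E(\partial\log f)^2=-E\,\partial^2\log f=\frac{k-T-1}2E\operatorname{tr}(P_+G^{-1}P_+G^{-1})\le\frac k2E\operatorname{tr}G^{-2}\le C.$$
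The last step uses the inverse Wishart moment (von Rosen, 1988)
$$E\operatorname{tr}G^{-2}=\frac{T(k-1)}{(k-T)(k-T-1)(k-T-3)} .$$
It follows that $\mathrm{TV}(G,G+bP_+)\le\frac b2\int|\partial f|\le Cb$.

Take $\vartheta=c/T$, with $c$ small and depending only on $\kappa$. The two mixtures are then within distance $1/4$. After removing the exceptional event under each hypothesis, the two maximal errors sum to at least $1-\frac14-\frac28=\frac12$. Finally, $T\|\theta\|^2=c^2s/T$. ∎

### A.5 Proof of Corollary 3.1

Each class contains the serially independent errors used in Theorem 3.3, which gives the lower bounds. For the upper bounds, take $\varepsilon=1/10$ and choose $q$ with $2\pi\sqrt{NT}\alpha(q)\le1/10$. Theorems 3.1 and 3.2 and Lemma 3.1 then give $\rho^*(s)\le C_*s\log(1+\Gamma/s)$.

In (i), take $q=q_0$. This gives (3.2). If $\sqrt N=O(T)$, then $\Gamma=O(\sqrt N)$. If $s=O(T)$, then $\Gamma/s\le\sqrt N/s+CN/s^2$. Either bound gives (3.3).

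For independent panels, run the test with $\mathcal I=\emptyset$ and $V(Y)=Y$. Then
$$ES_i^1=\frac{\sigma_i^2(e^{2\theta_i}-1)}{2\hat\sigma_{i,-}^2},\qquad E\|S^1-S^0\|^2\le C\|\theta_A\|^2 .$$
The coordinates of $S^0$ are independent and centered, with variances at most $C/(nq)$ by (A2). Hence (A.9) holds with $\gamma=\sqrt p/(nq)$, and Section A.3 applies with $\Gamma=\sqrt N$.

In (ii), take $q=\lceil C\log T\rceil$. In (iii), take $q=\lceil C(NT)^{1/(2\beta)}\rceil$. In the stated ranges of $N$, both choices satisfy $q^3\sqrt N=O(T)$ and $q^3\log(eN)=o(T)$. Thus $\Gamma=O(\sqrt N)$, and (3.3) follows. ∎
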